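# POLYHEDRAL ANNEXATION WITH TWO HALF SPACES: ALL MIXED INTEGER INEQUALITIES IN POLYNOMIALLY MANY ROUNDS

Claude

*Autonomous unpublished manuscript*

Glover's polyhedral annexation combines two polyhedra that have no feasible point in their interiors into a third. We show that polyhedra defined by two half spaces suffice to generate every valid inequality of a mixed integer program whose data are rational or whose integer variables are bounded. The process starts from the splits and the inequalities of the linear relaxation, and may pass from any polyhedron to a smaller one. With $p$ integer variables it needs $O(p^2\log^3 p)$ rounds, regardless of the number of continuous variables, the number of constraints and the size of the data. Iterated split cuts, by contrast, may never reach the convex hull. With three half spaces $O(p\log p)$ rounds suffice, while $p$ rounds can be necessary however many half spaces are allowed. The total number of annexations may be exponential in $p$.

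## 1. Introduction

Glover [17] introduced polyhedral annexation to generate all valid inequalities of a mixed integer program (MIP) from its constraints and from splits, the strips between consecutive values of an integer quantity. His completeness proof assumes bounded integer variables and passes through a polyhedron with exponentially many half spaces. Much of his paper is devoted to obtaining strong inequalities from smaller polyhedra. We determine how small they can be.

Later work suggested that they must be large. Cuts derived from single splits, even when iterated, fail on a problem with two integer variables and one continuous variable. To obtain every facet as a cut from several splits at once, exponentially many splits may be needed.

Nevertheless, two half spaces are enough, provided that two-term disjunctions are themselves derived and reused. Assume that the data are rational or that the integer variables are bounded. Allow splits on all integer combinations of the $p$ integer variables, and allow a polyhedron to be replaced by a smaller one. Then every valid inequality is obtained within $O(p^2\log^3p)$ rounds, where a round consists of annexations between polyhedra already obtained (Theorem 4.6). For rational input, the numbers involved have polynomial encoding length. This is a mixed integer counterpart of the theorem of Chvátal and Schrijver, with a bound that is polynomial in $p$ and independent of the data.

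Under the same assumptions, a third half space reduces the number of rounds to $O(p\log p)$, which is best possible up to the logarithm. Three half spaces also suffice if only one polyhedron is kept and the initial polyhedra are annexed to it one at a time. For bounded integer variables, Glover's original splits on single variables suffice, with a bound that depends on the ranges.

These results concern the depth of a derivation and the size of its individual steps. They do not give a faster algorithm. Our derivations may contain $p^{O(p)}$ annexations, and exponentially many are sometimes unavoidable.

## 2. Formulation

Let $X\subseteq\mathbb R^n$ be the polyhedron defined by the linear constraints. Let $x_1,\dots,x_p$, with $p\ge1$, be the integer variables, and let $F$ be the set of points of $X$ at which they are integers. **We assume throughout that $X$ is rational or that $x_1,\dots,x_p$ are bounded on $X$.**

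A *form* is an affine function on $\mathbb R^n$. An *integer form* is a form $a_0+a_1x_1+\dots+a_px_p$ with integer $a_i$. We write $W=[v_1,\dots,v_k]$ for the polyhedron $v_1\ge0,\dots,v_k\ge0$. As in [17], its *interior* $W^\circ$ is the set where all the $v_i$ are positive.

The polyhedron $W$ is *free* if $W^\circ$ misses $F$. Thus $h\le0$ is a valid inequality exactly when $[h]$ is free. A polyhedron with at most two half spaces is a *wedge*.

The *building blocks* are the half spaces $[v]$ with $v\le0$ on $X$, and the *splits* $[w,1-w]$ with $w$ an integer form. (If only the $m$ defining constraints of $X$ are admitted as half spaces, forming their combinations adds $\lceil\log_2m\rceil$ to the bounds on rounds.)

*Annexing* $Q=[q_1,\dots,q_s]$ to $P=[v_1,\dots,v_l,v]$ at $v$ produces

$$R=[v_1,\dots,v_l,\ \lambda_1v+\mu_1q_1,\dots,\lambda_sv+\mu_sq_s],\qquad \lambda_i,\mu_i\ge0. \tag{1}$$

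This is the operation of Theorem 4.1 of [17], with fixed numerical multipliers. A point of $R^\circ$ lies in $P^\circ$ if $v>0$ and in $Q^\circ$ otherwise. Hence $R^\circ\subseteq P^\circ\cup Q^\circ$, and $R$ is free if $P$ and $Q$ are.

Fix $k\ge2$, and retain only polyhedra with at most $k$ half spaces.

- Round 0 produces those whose interiors lie in the interior of a building block.
- Round $r+1$ adds those whose interiors lie in some $R^\circ$, where $R$ results from one annexation between two polyhedra produced by round $r$.

The *rank* $\rho_k(W)$ is the first round in which $W$ appears, or $\infty$ if it never does. We write $\rho$ for $\rho_2$. Every polyhedron of finite rank is free.

We use two standard theorems. The first is Motzkin's transposition theorem (see [26]). If no point of a polyhedron $Z$ satisfies all of finitely many conditions $r_i>0$ and $s_j\ge0$, then

$$\gamma_0+\sum_i\gamma_ir_i+\sum_j\lambda_js_j\le0\quad\text{on } Z \tag{2}$$

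for some nonnegative multipliers, with $\gamma_0$ and the $\gamma_i$ not all zero. For rational data the multipliers can be chosen of polynomial encoding length.

The second is the flatness theorem. There is a least number $\varphi(p)\ge1$ such that every convex body in $\mathbb R^d$, $1\le d\le p$, with no integer point in its interior has width at most $\varphi(p)$ along some nonzero integer vector. Here the width along $a$ is the length of the range of $a\cdot\xi$ over the body. Reis and Rothvoss [24] proved $\varphi(p)=O(p\log^3(2p))$.

The same bound applies to any bounded convex set without integer points. Take its closure if it is full-dimensional, and otherwise enclose it in a thin prism on one side of a hyperplane containing it.

## 3. Inequalities from disjunctions

Chvátal [6] and Schrijver [25] proved that repeated rounding yields the integer hull of a rational polyhedron. Balas [1] showed that $p$ rounds of two-term disjunctions suffice for mixed 0–1 programs. Bhardwaj and Narayanan [2] recently bounded the number of rounds of split cuts for pure integer programs by a polynomial in the encoding length. No bound in terms of the dimension alone exists for split cuts, even in dimension three [8].

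For general MIPs, Cook, Kannan and Schrijver [10] showed that no finite number of rounds of split cuts need suffice, although convergence holds in the limit [14, 23]. Li and Richard [22] and Dash and Günlük [13] extended the failure to cuts using fewer than $p$ splits at a time.

Finite methods have been obtained by discretizing the continuous variables [10] or by enlarging the disjunctions, as in Jörg [19], Chen, Küçükyavuz and Sen [5], and Del Pia and Weismantel [14]. Dash, Dobbs, Günlük, Nowicki and Świrszcz [12] showed that every facet is a cut from a number of splits depending only on $p$, and that this number must grow exponentially.

The example of [10] shows how annexation avoids the difficulty. Let $x_1,x_2$ be integer, and let

$$0\le x_3\le x_1,\qquad x_3\le x_2,\qquad x_1+x_2+x_3\le2.$$

The valid inequality $x_3\le0$ is not implied by any finite sequence of split cuts. Annexing $[x_3-x_i]$ to the split $[x_i,1-x_i]$ gives the wedge $[x_3,1-x_i]$ for $i=1,2$. Annexing one of these wedges to the other gives $[x_3,2-x_1-x_2]$. Annexing the last constraint then gives $[x_3]$.

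The essential step is the annexation of one wedge to another. In logical terms it is an inference between disjunctions of inequalities, of the kind studied by Krajíček [20].

Several ingredients of our proof are known. We use enumeration along flat directions, due to Lenstra [21], on the projection of the region where the desired inequality fails, as in [12] (see also [19]).

Cook, Coullard and Turán [9] and Dadush and Tiwari [11] convert such enumerations into cutting plane proofs of infeasibility; see also [3, 4]. These conversions treat the branches one after another, since a branch must first become a face, and so their bounds grow with the size of the whole tree. We also pack several integer equations into one. This device is classical [18], and was used by Galesi, Pudlák and Thapen [16] to save space in cutting plane proofs.

The new point is that a wedge can record an integer equation and two further inequalities at the same time. This allows branches to be treated independently, so that only the cost of a single path enters the rank.

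## 4. Fundamental results

It is convenient to read annexation backwards, as a way of reducing one polyhedron to two others.

**Lemma 4.1.** *Let $P=[v_1,\dots,v_l,v]$, $Q$ and $W$ have at most $k$ half spaces. Assume that $v_1,\dots,v_l$ are positive on $W^\circ$, and that every point of $W^\circ$ with $v\le0$ lies in $Q^\circ$. Then*

$$\rho_k(W)\le1+\max\{\rho_k(P),\rho_k(Q)\}.$$

**Proof.** For each form $q_i$ of $Q$, no point of $W^\circ$ has $v\le0$ and $q_i\le0$. By (2) with $Z=\mathbb R^n$, some nonnegative combination $\lambda_iv+\mu_iq_i$ is positive on $W^\circ$. With these multipliers, (1) satisfies $W^\circ\subseteq R^\circ$. ∎

**Lemma 4.2.** *Let $W$ and $Q$ be wedges and $w$ an integer form. Assume that $w<1$ on $X\cap W^\circ$, and that every point of $W^\circ$ with $w\le0$ lies in $Q^\circ$. Then $\rho(W)\le1+\max\{1,\rho(Q)\}$.*

**Proof.** By (2) there are a form $g$, positive on $W^\circ$, and $\lambda\ge0$ such that $g+\lambda(w-1)\le0$ on $X$. Annexing this building block to $[w,1-w]$ at $1-w$ gives $[g,w]$. Apply Lemma 4.1 with $P=[g,w]$. ∎

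Now fix a valid inequality $h\le0$. If $F$ is empty, we replace $h$ by the constant $1/2$, which can only enlarge $[h]^\circ$.

If $F$ is nonempty, our standing assumption implies that the recession cone of $X$ is generated by directions that carry $F$ into itself. Hence $h$ is bounded above on $X$. After scaling, we may assume in both cases that

$$h\le1/2\quad\text{on }X.$$

Let $K=\{x\in X:h>0\}$. This set contains no feasible point. If it is empty then $\rho[h]=0$, so assume it is not.

If a form $v$ is bounded on $K$, then for some constant $C_v$,

$$|v|\le C_v(1-h)\quad\text{on }X. \tag{3}$$

Indeed, $v$ is bounded on the closure $X\cap\{h\ge0\}$ of $K$. For either sign, linear programming duality gives $\pm v+\mu h\le\gamma$ on $X$ with $\mu\ge0$. Thus $\pm v\le(2|\gamma|+\mu)(1-h)$.

An *enumeration tree* is a finite rooted tree in which each node carries a nonempty convex set $K'\subseteq K$ and an integer form $u$ that is bounded on $K$. The root carries $K$. A node has one child for each integer value $c$ taken by $u$ on $K'$, and that child carries $K'\cap\{u=c\}$.

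By convexity, these values are consecutive integers $\alpha,\dots,\beta$, and

$$\alpha-1<u<\beta+1\quad\text{on }K'. \tag{4}$$

At a leaf we choose $\alpha$ so that (4) holds with $\beta=\alpha-1$. In all cases $t=\beta-\alpha+1$ is the number of children.

By (3) there is an integer $C\ge1$ such that, at every node,

$$|u-c|\le C(1-h)\quad\text{on }X,\qquad \alpha-1\le c\le\beta+1. \tag{5}$$

Put $M=3C+1$. We attach integer forms $z$ and $y$ to each node. At the root $z=0$. At every node

$$y=Mz+u,$$

and the form $z$ of the child $c$ is $y-c$.

For a node of depth $j$, let $z_1,\dots,z_j=z$ be these forms along the path below the root. Then $K'=K\cap\{z_1=\dots=z_j=0\}$. Moreover, at points of $X$,

$$h>-1\ \text{ and }\ |z|<1\quad\Longrightarrow\quad|z_i|<1\ \text{ for all } i\le j. \tag{6}$$

This follows by descending induction, since (5) gives $M|z_{i-1}|\le|z_i|+2C<M$.

We next express (4) by multipliers. No point of $X$ satisfies $h>0$, $z_1=\dots=z_j=0$ and $u\le\alpha-1$. By (2),

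$$\nu+\mu h+\kappa(\alpha-1-u)+\sum_i\lambda_iz_i\le0\quad\text{on }X,$$

where $\nu,\mu,\kappa\ge0$ and $\nu+\mu>0$. Evaluation at a point of $K'$ shows that $\kappa>0$. Divide by $\kappa$ and replace $\nu$ by $\nu h$, which is no larger on $X$. The other side of (4) is treated in the same way. We obtain $\mu,\mu'>0$ and forms $s_0,\dots,s_j$ and $s'_0,\dots,s'_j$ such that

$$s_0=\mu h+\alpha-1-u,\qquad s'_0=\mu'h+u-\beta-1,\qquad s_j\le0\ \text{ and }\ s'_j\le0\ \text{ on }X, \tag{7}$$

and such that $s_i-s_{i-1}$ and $s'_i-s'_{i-1}$ are multiples of $z_i$. All these forms are bounded on $K$.

The next lemma disposes of the values of $u$ outside $\alpha,\dots,\beta$. Its bound does not involve the descendants of the node.

**Lemma 4.3.** *At a node of depth $j$, the wedges $[h+z,\ \alpha-y]$ and $[h-z,\ y-\beta]$ have rank at most $j+3$.*

**Proof.** Changing the signs of $u$ and of all the $z_i$ interchanges the two statements. We therefore consider only $W=[g,\alpha-y]$, where $g=h+z$. By (3), choose an integer $N\ge M$ such that $N'=N-\mu$ is positive and

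$$|s_i|\le N'(1-h)/2\quad\text{on }X,\qquad 0\le i\le j.$$

Let $w=Nz+u-\alpha+1$.

First, $z<1$ on $X\cap W^\circ$. Otherwise $g>0$ gives $1-h<1+z\le2z$, and then (5) gives $Mz<\alpha-u\le2Cz$, which is impossible. Also, $z\le0$ implies $1-w\ge\alpha-y$. Lemma 4.2, applied with the integer form $z$, gives

$$\rho(W)\le1+\max\{1,\rho[g,1-w]\}.$$

Second, define

$$W_i=[g,\ s_i-N'z]\quad(0\le i<j),\qquad W_j=[g,s_j].$$

If $g>0$ and $w\le0$, then $s_0-N'z=\mu g-w>0$. Lemma 4.1, with $P=[1-w,w]$, therefore gives $\rho[g,1-w]\le1+\rho(W_0)$. This includes the case $j=0$, where $z=0$.

Third, let $i<j$. On $X\cap W_i^\circ$ we have

$$-h<z<(1-h)/2.$$

It follows that $h>-1$ and $-1/2<z<1$, so $|z_{i+1}|<1$ by (6). The wedge $W_{i+1}$ arises from $W_i$ by adding a multiple of $z_{i+1}$ to the second form. Apply Lemma 4.2 with the integer form $-z_{i+1}$ if this multiple is nonnegative, and with $z_{i+1}$ otherwise. We get

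$$\rho(W_i)\le1+\max\{1,\rho(W_{i+1})\}.$$

By (7), $\rho(W_j)=0$. Hence $\rho(W_0)\le j+1$ and $\rho(W)\le j+3$. ∎

We represent each node by the wedge

$$B=[h+z,\ h-z].$$

At a point of $X$ where $z$ is an integer, membership in $B^\circ$ says exactly that $z=0$ and $h>0$. Deriving $B$ thus proves the desired inequality on one branch. At the root, $B$ is $[h]$.

**Theorem 4.4.** *For any enumeration tree, $\rho[h]$ is at most the maximum, over paths from the root to a leaf, of the sum of $t+4$ over the nodes of the path.*

**Proof.** Consider a node of depth $j$. Write $y_c=y-c$, let $B_c=[h+y_c,h-y_c]$ be the wedge of the child $c$, and let $r$ be the maximum of $j+1$ and the ranks $\rho(B_c)$. Define

$$D_c=[h+z,\ 1-y_c],\qquad \alpha-1\le c\le\beta.$$

By Lemma 4.3, $\rho(D_{\alpha-1})\le r+2$. For $\alpha\le c\le\beta$ we take three steps.

(i) If $h+y_c>0$ and $y_c\le0$, then $h-y_c>0$. Lemma 4.1 with $P=[1-y_c,y_c]$ and $Q=B_c$ gives

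$$\rho[h+y_c,\ 1-y_c]\le r+1.$$

(ii) Let $E_c=[h+z+y_c,\ 1-y_c]$. Suppose that $z\ge1$ at a point of $X\cap E_c^\circ$. Then $1-h<2+z\le3z$, and (5) gives

$$Mz=y_c-(u-c)<1+3Cz\le Mz,$$

a contradiction. Thus $z<1$ on $X\cap E_c^\circ$. A point of $E_c^\circ$ with $z\le0$ has $h+y_c>0$. Lemma 4.2 and (i) now give $\rho(E_c)\le r+2$.

(iii) We have $D_{c-1}=[h+z,-y_c]$, and every point of $D_c^\circ$ with $-y_c\le0$ lies in $E_c^\circ$. By Lemma 4.1,

$$\rho(D_c)\le1+\max\{\rho(D_{c-1}),\ r+2\}.$$

Consequently $\rho(D_\beta)\le r+t+2$.

Every point of $B^\circ$ with $y-\beta\le0$ lies in $D_\beta^\circ$. Applying Lemma 4.1 with $P=[h-z,y-\beta]$, and using Lemma 4.3, we obtain

$$\rho(B)\le r+t+3.$$

By induction from the leaves, $\rho(B)$ is at most $j$ plus the largest sum of $t+4$ along a path from this node to a leaf. At the root this is the assertion. ∎

It remains to find a tree with short paths and few children.

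**Lemma 4.5.** *There is an enumeration tree in which each node has at most $\varphi(p)+1$ children and each path has at most $p$ nodes that are not leaves. If $X$ and $h$ are rational, each form $u$ can be chosen with encoding length polynomial in that of $X$ and $h$.*

**Proof.** Let $D$ be the recession cone of $X\cap\{h\ge0\}$. Since $h$ is bounded above on $X$, this is the face of the recession cone of $X$ along which $h$ is constant. In particular $K+D=K$.

Let $\pi$ be the projection onto the integer variables. By our standing assumption, $\pi(D)$ is a rational cone. Choose a $q\times p$ matrix $A$ whose rows are a basis of the lattice of integer vectors orthogonal to $\pi(D)$. Then $A$ maps $\mathbb Z^p$ onto $\mathbb Z^q$, and its kernel is the span of $\pi(D)$.

The set $Y=A\pi(K)$ is convex and bounded. It contains no integer point. Otherwise there would be $x\in K$ and $\zeta\in\mathbb Z^p$ with $\zeta-\pi(x)$ in the span of $\pi(D)$. Adding to $\zeta$ a large multiple of an integer vector in the relative interior of $\pi(D)$, we could arrange that $\zeta-\pi(x)=\pi(d)$ with $d\in D$. Then $x+d$ would be a feasible point of $K$.

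We use forms $u=a\cdot A\pi(x)$ with $a\in\mathbb Z^q$, all of which are bounded on $K$. A node of depth $j$ corresponds to an affine space $H\subseteq\mathbb R^q$ that meets $Y$ and is given by equations $a_i\cdot\xi=c_i$, with $a_1,\dots,a_j$ independent.

If $H$ has no integer point, the integer Farkas lemma [26] provides an integer vector $a$ for which $a\cdot\xi$ is a noninteger constant on $H$. The node is then a leaf.

Otherwise $H$ has positive dimension, and we apply the flatness theorem to $Y\cap H$ in the lattice $H\cap\mathbb Z^q$. An integer linear function on the directions of this lattice extends to $\mathbb Z^q$. We thus get $a\in\mathbb Z^q$, independent of the $a_i$, along which $Y\cap H$ has width at most $\varphi(p)$. This proves the first assertion.

For the second we use Diophantine approximation, as in [11, 15]. By the standard size bounds for polyhedra and Hermite normal forms [26], $A$ can be chosen of polynomial length, and $Y$ lies in a ball about the origin whose radius $R\ge1$ is an integer of polynomial length. Put $T=(4Rq)^q$. Let $\bar a$ be the orthogonal projection of the flat direction $a$ onto the direction space of $H$.

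If $\|\bar a\|\le2T$, subtract integer multiples of the $a_i$ from $a$ to achieve $\|a\|\le2T+\sum_i\|a_i\|$. The width is unchanged.

If $\|\bar a\|>2T$, Dirichlet's theorem gives an integer $1\le\tau\le T$ and an integer vector $a'$ within distance $1/(4R)$ of $\tau\bar a/\|\bar a\|$. Then $a'\cdot\xi$ is not constant on $H$, and $\|a'\|\le2T$. The width along $a'$ is at most $\varphi(p)/2+1/2\le\varphi(p)$, so we may use $a'$ in place of $a$.

Hence the flat directions at depth $j$ have norm at most $2^{j+1}T$. The vectors from the integer Farkas lemma occur only at leaves, and have polynomial length by the Hermite normal form. ∎

The main result now follows.

**Theorem 4.6.** *Assume that $X$ is rational or that the $p$ integer variables are bounded on $X$. Then every inequality $h\le0$ valid for $F$ satisfies*

$$\rho_2[h]\le p\,(\varphi(p)+5)+4=O(p^2\log^3(2p)).$$

*The derivation uses $(2p)^{O(p)}$ annexations. If $X$ and $h$ are rational, each of its forms and multipliers can be chosen with encoding length polynomial in that of $X$ and $h$.*

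**Proof.** The rank bound follows from Theorem 4.4 and Lemma 4.5. The construction uses $O(p)$ annexations per node, which gives the second assertion.

For rational input, the forms $u$, the numbers $\alpha,\beta$ and the constant $C$ have polynomial length. So do the forms $z$, which are sums of at most $p$ terms $M^i(u-c)$ with $i<p$. The forms (7), the numbers $N$, and the forms and multipliers in Lemmas 4.1 and 4.2 are then obtained by a bounded number of successive applications of (2) and (3). None of these is used to define the data of another node, so all have polynomial length. ∎

In particular, the inequalities present after $p(\varphi(p)+5)+4$ rounds describe the closed convex hull of $F$. For cuts of the kind considered in [12, 13, 22], only the number of splits matters.

**Corollary 4.7.** *Assume that $X$ is rational, and that $h\le0$ holds at all points of $X$ where $l\ge1$ given integer forms take integer values. Then $\rho_2[h]\le l(\varphi(l)+5)+4$.*

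**Proof.** Introduce the $l$ forms as new integer variables, treat the original variables as continuous, and apply Theorem 4.6. Substituting the forms back preserves building blocks, annexations and inclusions. ∎

## 5. Uses of a third half space

A third half space can be used in two ways. It can reduce the number of rounds, or it can remove the need to store more than one polyhedron. We keep the notation of Section 4.

### 5.1. Fewer rounds

The proof of Theorem 4.4 passes through the children of a node in order. A third half space permits bisection.

**Theorem 5.1.** *For any enumeration tree, $\rho_3[h]$ is at most the largest sum of $\lceil\log_2\max\{t,1\}\rceil+5$ along a path. Hence every valid inequality satisfies*

$$\rho_3[h]\le p\,\bigl(\lceil\log_2(\varphi(p)+1)\rceil+5\bigr)+5=O(p\log(2p)).$$

*If $F$ is empty, the same bound holds for $\rho_2$.*

**Proof.** At a node of depth $j$, let $r$ be the maximum of $j+1$ and the ranks $\rho_3(B_c)$. Put

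$$G(a,b)=[h,\ y-a+1,\ b+1-y].$$

For a child $c$ we have $G(c,c)=[h,1+y_c,1-y_c]$. By Lemma 4.1, the split $[1-y_c,y_c]$ reduces this to $[h,1+y_c,h-y_c]$. The split $[1+y_c,-y_c]$ reduces the latter to $B_c$. Hence $\rho_3(G(c,c))\le r+2$.

For $a\le c<b$, Lemma 4.1 with $v=y-c$ reduces $G(a,b)$ to $G(c+1,b)$ and $G(a,c)$. Bisection therefore gives

$$\rho_3(G(\alpha,\beta))\le r+2+\lceil\log_2\max\{t,1\}\rceil.$$

This also holds when $t=0$, since $G(\alpha,\beta)^\circ$ then lies in the interior of a split.

Lemma 4.1 with $P=[h+z,\alpha-y]$ reduces $B$ to $[h,h-z,y-\alpha+1]$. With $P=[h-z,y-\beta]$ it reduces this to $G(\alpha,\beta)$. Both choices of $P$ have rank at most $r+2$ by Lemma 4.3. Thus

$$\rho_3(B)\le r+4+\lceil\log_2\max\{t,1\}\rceil,$$

and the induction ends as in Theorem 4.4.

Every polyhedron with three half spaces in this construction has $h$ among its forms. If $F$ is empty, $h$ is a positive constant and can be omitted. ∎

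Further half spaces can save at most a logarithmic factor in the worst case. This follows from a standard midpoint argument on an example of Chvátal, Cook and Hartmann [7].

**Theorem 5.2.** *For each $p$ there is a rational MIP with $p$ binary variables and one continuous variable whose convex hull has a facet $h\le0$ with $\rho_k[h]\ge p$ for all $k$. Every derivation of this facet uses at least $2^p$ building blocks.*

**Proof.** Let $X$ consist of the points $(x,\eta)$ with $x\in[0,1]^p$ and

$$\eta\le\sum_{i:\zeta_i=0}x_i+\sum_{i:\zeta_i=1}(1-x_i)\qquad\text{for all }\zeta\in\{0,1\}^p.$$

Then $\eta\le0$ is a facet of the convex hull of $F$, and $[\eta]^\circ$ contains the $2^p$ points $(\zeta,1/2)$. The interior of a split contains none of them.

The midpoint of any two of these points lies in $X$, so the interior of any other building block contains at most one. Since $R^\circ\subseteq P^\circ\cup Q^\circ$ in (1), at least $2^p$ blocks are needed, and the number of these points in an interior at most doubles in each round. ∎

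We do not know whether $O(p\log p)$ rounds always suffice with two half spaces.

### 5.2. One building block at a time

Glover's sequential strategy keeps a single polyhedron and annexes building blocks to it. This restricted use of annexation is also complete, with all multipliers fixed as soon as they are chosen.

**Theorem 5.3.** *For every valid inequality $h\le0$, the polyhedron $[h]$ can be reached from one with empty interior by steps that either annex a building block to the current polyhedron or pass to a polyhedron whose interior is contained in the current interior. No polyhedron in the sequence has more than three half spaces.*

**Proof.** For forms $r$ and $v$, write $r\to v$ if the points of $K$ with $r>0$ and $v\le0$ all lie in the interior of a single split $[w,1-w]$.

In that case $[h,r]$ can be reached from $[h,v]$. By (2), there are forms $g,g'$ that are positive on $[h,r]^\circ$, and nonnegative multipliers, such that

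$$g-\lambda v-\kappa w\le0,\qquad g'-\lambda'v-\kappa'(1-w)\le0\quad\text{on }X.$$

Annex the split to $[h,v]$ to obtain $[h,\ \lambda v+\kappa w,\ \lambda'v+\kappa'(1-w)]$. Then annex the two displayed building blocks to obtain $[h,g,g']$, and pass to $[h,r]$.

It therefore suffices to construct, at every node, a chain of arrows from $1-z$ to $-z$. Read backwards at the root, such a chain leads from $[h,0]$ to $[h,1]$.

Use the forms (7), and put $f_i=\mu'h/2-s'_i$. Choose an integer $N>M$ that exceeds all $|s_i|$ and $|f_i|$ on $K$. If two of these forms $a,b$ differ by a multiple of some $z_i$, then

$$a-Nz\to b-Nz. \tag{8}$$

Indeed, $b\le Nz<a$ implies $|z|<1$, hence $|z_i|<1$ by (6), and $a>b$ gives $z_i$ a fixed nonzero sign.

The chain begins

$$1-z\ \to\ f_j-Nz\ \to\cdots\to\ f_0-Nz\ \to\ \beta+1-y.$$

For the first arrow, $f_j>0$ on $K$, so the points in question have $0<z<1$. The middle arrows are instances of (8). For the last, the points satisfy $Nz<\beta+1-u\le Mz$, so $-1<z<0$ by (5).

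By induction, the child $c$ supplies a chain from $1-y_c$ to $-y_c$. Taking $c=\beta,\dots,\alpha$ in turn leads from $\beta+1-y$ to $\alpha-y$.

The chain ends

$$\alpha-y\ \to\ \alpha-u-Nz\ \to\ s_0-Nz\ \to\cdots\to\ s_j-Nz\ \to\ -z.$$

For the first arrow, $Mz<\alpha-u\le Nz$ implies $0<z<1$ by (5). For the second, the integer form $w=Nz+u-\alpha+1$ satisfies $0<\mu h\le w<1$. The next arrows are instances of (8). For the last there are no points to consider, since $s_j\le0$ on $X$. ∎

## 6. Applications to variable splits and lattice-free polyhedra

The completeness theorem of [17] needs only the splits $c\le x_i\le c+1$. If $0\le x_i\le U_i$, its polyhedron has $2^{U_1+\dots+U_p}$ half spaces. Iterated cuts from these splits converge in general only in the limit [23]. Let $\rho_k^*$ denote rank when no other splits are admitted.

**Theorem 6.1.** *Assume that $0\le x_i\le U_i$ on $X$ for $i=1,\dots,p$, with $U_i$ integer. Then every valid inequality $h\le0$ satisfies*

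$$\rho_2^*[h]\le\sum_iU_i+7p,\qquad \rho_3^*[h]\le\sum_i\lceil\log_2(U_i+1)\rceil+7p.$$

**Proof.** Use the tree with $u=x_{j+1}$ at depth $j$. Its paths have at most $p$ nodes, since $K$ has no feasible point. Take $C=2(\max_iU_i+2)$. Theorems 4.4 and 5.1 give the stated bounds for $\rho_2$ and $\rho_3$, with $5p$ in place of $7p$. It remains to show that every split used there has $\rho_2^*\le2p$.

Apart from $w=0$, each such split $[w,1-w]$ has $w=\pm(Nz+u-c)$ for some node, with $N\ge M$ and $\alpha-1\le c\le\beta+1$. Both $w$ and $1-w$ can therefore be written as

$$a_1e_1+\dots+a_le_l,\qquad l\le p,\quad a_l=1,\quad a_i\ge Ma_{i+1}, \tag{9}$$

where $e_i=\pm(x_i-c_i)$ is an integer form with $|e_i|\le C$ on $X$.

We claim that $\rho_2^*[w,\theta-w]\le2l-1$ for every $w$ of the type (9) and every $0<\theta<1$. This is clear for $l=1$. For $l>1$ write $w=ae+w'$, with $a=a_1$ and $e=e_1$. On $X$,

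$$|w'|\le Ca/(M-1)=a/3\le a-1.$$

Hence $w>0$ implies $e>-1$, and $w<\theta$ implies $e<1$. Choose $b>a$ so large that $\theta'=\theta/(1-a/b)<1$.

Lemma 4.2 with the integer form $-e$ reduces $[w,\theta-w]$ to $[be+w',\theta-w]$. In the interior of the latter wedge,

$$\theta-(1-a/b)w'=(\theta-w)+(a/b)(be+w')>0,$$

and $e\le0$ implies $w'>0$. Lemma 4.2 with $e$ thus reduces it to $[w',\theta'-w']$. Both applications use only splits on a single variable, so the claim follows by induction.

Finally, Lemma 4.1 reduces $[w,1-w]$ to $[1-w,w-1/4]$ and $[w,3/4-w]$. The claim applies to both wedges with $\theta=3/4$, giving rank at most $2l$. ∎

The construction also produces the large disjunctions on which other complete methods rely. A lattice-free polyhedron may need exponentially many half spaces, but assembling it from splits requires only two more.

**Corollary 6.2.** *Let $X=\mathbb R^p$, and let $S=[h_1,\dots,h_k]$ be a rational polyhedron with no integer point in its interior. Then $\rho_{k+2}(S)=O(p\log(2p))$, uniformly in $k$ and in the data.*

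**Proof.** Scale the $h_i$ to be integer forms. The polyhedron $X'=\{h_i\ge1,\ i=1,\dots,k\}$ has no integer point. By Theorem 5.1 there is a derivation of $[1]$ by wedges, relative to $X'$, in $O(p\log(2p))$ rounds.

Adjoin $h_1,\dots,h_k$ to every polyhedron of this derivation. Each step remains valid, on taking $\lambda_i=0$ and $\mu_i=1$ in (1) for the adjoined forms of $Q$. The last polyhedron now has interior $S^\circ$. It remains to derive $[h_1,\dots,h_k,v]$ when $v\le0$ on $X'$.

By Helly's theorem and (2), there are a set $J$ of at most $p+1$ indices, multipliers $\lambda_i\ge0$, and a form $g$ that is positive wherever $v>0$, such that

$$g+\sum_{i\in J}\lambda_i(h_i-1)\le0\quad\text{on }\mathbb R^p.$$

For each $i\in J$ in turn, Lemma 4.1 with the split $[h_i,1-h_i]$ allows $\lambda_i(h_i-1)$ to be added to the last form of $[h_1,\dots,h_k,g]$. After at most $p+1$ such reductions the interior is empty. This adds at most $p+1$ rounds to the derivation. ∎
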